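\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newcommand{\Lin}{\mathcal{L}_{\mathrm{in}}}
\newcommand{\Lout}{\mathcal{L}_{\mathrm{out}}}
\DeclareMathOperator{\sech}{sech}

\title{A Chain-Rule Proof of the Convergence Rate\\
of Confidence-Aware Imitation Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Confidence-Aware Imitation Learning (CAIL) trains a policy together with
confidence weights on its demonstrations. Its main theorem states that the
smallest expected squared gradient of the outer loss with respect to the
confidence is $O(1/\sqrt{T})$ over $T$ steps. The existing proof follows the
loss along the iterates and sums a perturbed descent inequality. We show that
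one application of the chain rule suffices. It uses fewer assumptions and gives
the stronger bound $O(1/T^2)$ at every iterate, which is the best possible
order. The proof also shows that the rate comes from the prescribed learning
rate and does not imply convergence to the optimal confidence. As complements,
we repair the proof that the outer loss is monotone and, under additional
assumptions, obtain an $O(1/\sqrt{T})$ rate with fixed learning rates.
\end{abstract}

\section{Introduction}

When demonstrations differ in quality, a learner has to decide how far to trust
each of them. Zhang, Cao, Sadigh and Sui~\cite{cail} address this with CAIL, which
attaches a \emph{confidence} to every demonstrated state-action pair. The model
parameters $\theta$ are trained on an \emph{inner loss} $\Lin$ weighted by the
confidence vector $\beta$. The confidence is trained on an \emph{outer loss}
$\Lout$, evaluated after one trial step on $\theta$ with learning rate $\mu$.
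Their main result~\cite[Theorem~2]{cail} is an $O(1/\sqrt{T})$ bound on the
squared gradient of the outer loss with respect to $\beta$.

The proof in~\cite{cail} splits each change in the outer loss into a part due to
$\theta$ and a part due to $\beta$. It applies a smoothness inequality to each
part, estimates a drift term and a cross term, sums over the iterations, and
balances the two learning rates.

We observe that none of these steps is needed. The confidence reaches the outer
loss only through the trial step, so the gradient in question equals
\[
-\mu\,(\nabla_\beta\nabla_\theta\Lin)^\top\,\nabla\Lout .
\]
The theorem assumes that $\mu$ is of order $1/T$ and that the other two factors
are bounded. Squaring finishes the proof. The estimate itself is not new: it
appears in the appendix of~\cite{cail}, where it serves only to control the cross
term. Our point is that it already implies more than the theorem.

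Our contributions are the following:
\begin{itemize}[leftmargin=20pt]
\item We prove the main theorem of~\cite{cail} with no lemma, no smoothness
inequality and no summation, and we strengthen it from $O(1/\sqrt{T})$ at the best
iterate to $O(1/T^2)$ at every iterate (Theorem~\ref{thm:rate}).
\item We give an example that satisfies all the original assumptions and attains
the order $1/T^2$, while the confidence stays away from its optimum.
\item We give short proofs of monotonicity (Theorem~\ref{thm:mono}) and of a rate
for fixed learning rates (Theorem~\ref{thm:fixed}). The proof of the main theorem
uses neither.
\end{itemize}

\section{Related Work}

\noindent\textbf{Reweighting by One-Step Look-Ahead.}
Ren \textit{et al.}~\cite{ren} learn example weights by differentiating a
validation loss through one training step. Shu \textit{et al.}~\cite{shu} learn a
weighting network in this way, and Guo \textit{et al.}~\cite{guo} use a similar
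scheme for semi-supervised learning. CAIL~\cite{cail} and
ILMAR~\cite{fan} apply the approach to imitation learning.

\medskip
\noindent\textbf{Analysis of Reweighting: Descent-based.}
Ren \textit{et al.}\ give a monotonicity result and an $O(1/\sqrt{T})$ rate. Their
rate concerns the gradient with respect to the model parameters, to which our
argument does not apply. Shu \textit{et al.}\ state an $O(1/\sqrt{T})$ rate for the
gradient with respect to the weighting parameters, with learning rates of orders
$1/T$ and $1/\sqrt{T}$. The theorem of~\cite{cail} has this form, and its proof is
the closest work to ours. We know of no earlier, shorter proof of it.
Fan \textit{et al.}~\cite{fan} state an analogue of its companion theorem on
monotonicity.

\medskip
\noindent\textbf{Analysis of Reweighting: Dynamics-based.}
The chain-rule formula for the weight update, including the factor $\mu$, is
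standard; see~\cite[Section~2.3]{shu}. Zhang, Holtz, Mishne and
Cloninger~\cite{holtz} note that this update is governed by the product of the two
learning rates, and they keep the product constant in their analysis of label
noise. Das \textit{et al.}~\cite{das} show that one-step look-ahead can drive the
weights to the wrong value on a quadratic problem. These works ask which weights
are learned. We use the same factor $\mu$ to prove the stationarity guarantee
directly.

\section{Problem Setting}\label{sec:setting}

Let $\theta\in\mathbb{R}^d$ be the model parameters, and let
$\beta\in\mathbb{R}^n$ list the confidences of the demonstrated state-action
pairs. The losses $\Lin(\theta,\beta)$ and $\Lout(\theta)$ are differentiable. We
write $\nabla_\beta\nabla_\theta\Lin$ for the $d\times n$ Jacobian of
$\beta\mapsto\nabla_\theta\Lin(\theta,\beta)$. Vectors carry the Euclidean norm and
matrices the operator norm, so a bound in Frobenius norm also suffices below.
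For learning rates $\mu,\alpha>0$, define the trial step and the confidence
gradient by
\begin{equation}\label{eq:gH}
g(\theta,\beta)=\theta-\mu\nabla_\theta\Lin(\theta,\beta),
\qquad
H(\theta,\beta)=\nabla_\beta\big[\Lout(g(\theta,\beta))\big].
\end{equation}
For $\tau=0,\dots,T$, CAIL performs the updates
\begin{equation}\label{eq:update}
\beta_{\tau+1}=\beta_\tau-\alpha H(\theta_\tau,\beta_\tau),
\qquad
\theta_{\tau+1}=g(\theta_\tau,\beta_{\tau+1}).
\end{equation}

The main theorem of~\cite{cail} makes the following assumptions.
\begin{enumerate}[label=(A\arabic*),leftmargin=35pt]
\item $\Lout$ is $L$-smooth, $\mu\le 2C/L$, and at every step
\[
\nabla\Lout(\theta_{\tau+1})^\top\nabla_\theta\Lin(\theta_\tau,\beta_{\tau+1})
\ge C\,\|\nabla_\theta\Lin(\theta_\tau,\beta_{\tau+1})\|^2 .
\]
\item For every $\theta$, the map $\beta\mapsto\Lout(g(\theta,\beta))$ is
$L_1$-smooth.
\item The gradient of $\Lin$ has norm at most $\sigma$.
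\item $\|\nabla\Lout\|\le\sigma$ and
$\|\nabla_\beta\nabla_\theta\Lin\|\le\sigma_1$.
\item $\mu=C_2/T$, and $\alpha=C_1/\sqrt{T}$ with $0<C_1\le 2/L_1$.
\end{enumerate}
Its conclusion is
\begin{equation}\label{eq:target}
\min_{1\le\tau\le T}\mathbb{E}\big[\|\nabla_\beta\Lout(\theta_\tau)\|^2\big]
\le O\big(1/\sqrt{T}\big),
\end{equation}
where the expectation is over any randomness in the iterates.

In the proof in~\cite{cail}, the symbol $\nabla_\beta\Lout(\theta_\tau)$ stands for
$H(\theta_\tau,\beta_\tau)$, the gradient that updates the confidence. Since
$\theta_\tau=g(\theta_{\tau-1},\beta_\tau)$, it could also be read as
$H(\theta_{\tau-1},\beta_\tau)$. We prove Eqn.~\eqref{eq:target} under both
readings.

\section{Direct Analysis of CAIL}

We first state our versions of the two theorems of~\cite{cail}, with the same
numbering, and then turn to fixed learning rates. Complete proofs are in
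Appendix~\ref{app:proofs}.

\subsection{Theoretical Results}

\begin{theorem}\label{thm:mono}
(Monotonicity) Under (A1),
\[
\Lout(\theta_\tau)-\Lout(\theta_{\tau+1})
\ge\Big(\frac{C}{\mu}-\frac{L}{2}\Big)\|\theta_{\tau+1}-\theta_\tau\|^2\ge 0 .
\]
The two losses are equal if $\theta_{\tau+1}=\theta_\tau$. When $\mu<2C/L$, they
are equal only in that case.
\end{theorem}

\begin{remark}\label{rem:equality}
The proof in~\cite{cail} expands $\Lout$ at $\theta_\tau$ and then replaces
$\nabla\Lout(\theta_\tau)$ by $\nabla\Lout(\theta_{\tau+1})$ without justification.
Expanding at $\theta_{\tau+1}$ avoids this. Theorem~1 of~\cite{cail} also asserts
that the losses are equal when $\nabla_\beta\Lout(\theta_\tau)=0$. That clause is
false (Section~\ref{sec:examples}), but it plays no part in the main theorem.
\end{remark}

The next statement contains the main theorem of~\cite{cail}.

\begin{theorem}\label{thm:rate}
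(Convergence Rate) Under (A4), $\|H(\theta,\beta)\|\le\mu\sigma\sigma_1$ for all
$\theta$ and $\beta$. In particular, if $\mu=C_2/T$, then for every $T\ge1$,
\begin{equation}\label{eq:rate}
\max_{1\le\tau\le T}\mathbb{E}\big[\|\nabla_\beta\Lout(\theta_\tau)\|^2\big]
\le\frac{(C_2\sigma\sigma_1)^2}{T^2},
\end{equation}
and Eqn.~\eqref{eq:target} holds.
\end{theorem}

\begin{remark}
Theorem~\ref{thm:rate} does not require (A1), (A2), (A3), a condition on
$\alpha$, or a lower bound on $\Lout$. It also does not depend on how the iterates
are produced. It therefore covers mini-batch updates, and the variant in the
appendix of~\cite{cail} that skips an update when the inequality in (A1) fails.
\end{remark}

A bound that holds at every point cannot distinguish a good confidence from a bad
one. Indeed, under (A4) and (A5), Eqn.~\eqref{eq:update} and
Theorem~\ref{thm:rate} give
\[
\|\beta_T-\beta_0\|\le T\alpha\mu\sigma\sigma_1
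=\frac{C_1C_2\sigma\sigma_1}{\sqrt{T}} .
\]
With these learning rates, the final confidence tends to its initial value as
$T$ grows.

\subsection{An Extension to Fixed Learning Rates}

When $\mu$ does not shrink with $T$, the estimate $\mu\sigma\sigma_1$ gives no
decay. In this regime, which lies outside the theorem of~\cite{cail}, a rate
follows from Theorem~\ref{thm:mono} under additional assumptions.

\begin{theorem}\label{thm:fixed}
(Fixed Learning Rates) Consider the updates~\eqref{eq:update}. Assume (A1), (A2)
and $\|\nabla\Lout\|\le\sigma$. Suppose also that $\nabla_\theta\Lin$ is
$L_2$-Lipschitz in $\theta$ for every $\beta$, and that
$\Delta=\Lout(\theta_0)-\inf\Lout$ is finite. If $a=\alpha-L_1\alpha^2/2$ and
$b=C/\mu-L/2$ are positive, then
\[
\frac1T\sum_{\tau=1}^T\|H(\theta_\tau,\beta_\tau)\|^2
\le\frac{\sigma(2+\mu L_2)}{a}\sqrt{\frac{\Delta}{bT}} .
\]
\end{theorem}

\section{Examples}\label{sec:examples}

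We use two problems with $d=n=1$ to mark the limits of these results.

\medskip
\noindent\textbf{Sharpness of the Rate.}
Let $h(x)=\log\cosh x$. Its derivatives $h'=\tanh$, $h''=\sech^2$ and
$h'''=-2\tanh\cdot\sech^2$ are at most $1$ in absolute value. Take
\[
\Lin(\theta,\beta)=h(\theta-\beta),\quad \Lout(\theta)=h(\theta),\quad
(\theta_0,\beta_0)=(8,3),\quad \mu=\frac1T,\quad \alpha=\frac1{\sqrt{T}} .
\]
Then $H(\theta,\beta)=\mu\sech^2(\theta-\beta)\tanh g(\theta,\beta)$. Each of the
$T+1\le 2T$ steps moves $\theta$ and $\beta$ by at most $1/T$. Hence all iterates
satisfy $\theta\in[6,10]$ and $\beta\in[1,5]$.

All five assumptions hold. For (A1), take $L=1$ and $C=1/2$. The number
$v=\tanh(\theta_\tau-\beta_{\tau+1})$ lies in $(0,1)$ and
$\tanh\theta_{\tau+1}>1/2$, so $v\tanh\theta_{\tau+1}\ge v^2/2$. Also
$\mu\le1=2C/L$. For (A2), the second derivative of $h(g(\theta,\beta))$ in $\beta$
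is at most $\mu^2+\mu\le2$ in absolute value, so we take $L_1=2$. Assumptions
(A3)--(A5) hold with $\sigma=2$ and $\sigma_1=C_1=C_2=1$.

On $[6,10]\times[1,5]$ we have $1\le\theta-\beta\le9$ and $g\ge5$, so
\[
H(\theta,\beta)\ge\frac{\sech^2 9}{2T}.
\]
Thus the order $1/T^2$ in Eqn.~\eqref{eq:rate} cannot be improved, even at the best
iterate and under all of (A1)--(A5).

\medskip
\noindent\textbf{Distance to the Optimal Confidence.}
In the same example, the inner loss is minimized at $\theta^*(\beta)=\beta$. The
exact bi-level objective $\Lout(\theta^*(\beta))=h(\beta)$ is strictly convex, with
minimizer $\beta^*=0$. Yet $\beta_\tau\ge1$ and $h'(\beta_\tau)\ge\tanh1$ at every
iterate, for every $T$. So (A1)--(A5) do not imply convergence to $\beta^*$.
Moreover, Eqn.~\eqref{eq:target} would be false if its gradient were read as that
of the exact bi-level objective.

\medskip
\noindent\textbf{The Equality Clause.}
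Let $\Lin(\theta,\beta)=\Lout(\theta)=\theta$ and $0<\mu\le2$. Then (A1) holds with
$L=C=1$, and $H$ vanishes identically. However, the outer loss falls by $\mu$ at
each step. This refutes the clause mentioned in Remark~\ref{rem:equality}.

\section{Conclusion}

\noindent\textbf{Summary.}
The convergence rate of CAIL follows from the chain rule and two of its
boundedness assumptions. This proves the full theorem, gives the sharp order
$1/T^2$ at every iterate, and identifies the choice $\mu=C_2/T$ as the source of
the rate.

\medskip
\noindent\textbf{Limitations and Future Work.}
Like the original theorem, our bounds concern the gradient through a single trial
step. They say nothing about the return of the learned policy, and our examples
do not bear on the experimental findings of~\cite{cail}.
Theorem~\ref{thm:fixed} still relies on (A1), which is a condition on the
trajectory. It would be useful to find checkable conditions on the losses under
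which CAIL approaches the optimal confidence.

\appendix

\section{Proofs}\label{app:proofs}

\subsection{Preliminaries}

\begin{definition}
(Smoothness) A differentiable function $f$ is $L$-smooth if
$\|\nabla f(x)-\nabla f(y)\|\le L\|x-y\|$ for all $x$ and $y$.
\end{definition}

Smoothness enters only Theorems~\ref{thm:mono} and~\ref{thm:fixed}. There we
integrate the gradient along a segment, as in the usual proof of the descent
lemma~\cite[Lemma~1.2.3]{nesterov}, and we write out the calculation each time.

\subsection{Proof of Theoretical Results}

We begin with monotonicity.

\begin{proof}[Proof of Theorem~\ref{thm:mono}]
Put $v=\nabla_\theta\Lin(\theta_\tau,\beta_{\tau+1})$, so that
$\theta_\tau=\theta_{\tau+1}+\mu v$. By (A1) and the Cauchy--Schwarz inequality,
$\nabla\Lout(\theta_{\tau+1}+sv)^\top v\ge(C-Ls)\|v\|^2$ for $s\ge0$. Therefore
\[
\Lout(\theta_\tau)-\Lout(\theta_{\tau+1})
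=\int_0^\mu\nabla\Lout(\theta_{\tau+1}+sv)^\top v\,ds
\ge\Big(\frac{C}{\mu}-\frac{L}{2}\Big)\|\mu v\|^2 .
\]
The coefficient is nonnegative for $\mu\le2C/L$ and positive for $\mu<2C/L$, which
gives the remaining claims.
\end{proof}

Next is the main theorem. Its proof uses only the definitions in
Section~\ref{sec:setting}.

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
Applying the chain rule to Eqn.~\eqref{eq:gH} and then (A4), we have at every
$(\theta,\beta)$
\[
\|H(\theta,\beta)\|
=\big\|-\mu\,\big(\nabla_\beta\nabla_\theta\Lin(\theta,\beta)\big)^\top
\,\nabla\Lout(g(\theta,\beta))\big\|
\le\mu\sigma_1\sigma .
\]
Under either reading, $\nabla_\beta\Lout(\theta_\tau)$ is a value of $H$. Setting
$\mu=C_2/T$, squaring and taking expectations gives Eqn.~\eqref{eq:rate}. Since
$T^{-2}\le T^{-1/2}$, Eqn.~\eqref{eq:target} follows.
\end{proof}

Finally, we prove the extension to fixed learning rates.

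\begin{proof}[Proof of Theorem~\ref{thm:fixed}]
Write $H_\tau=H(\theta_\tau,\beta_\tau)$ and
$r_\tau=\|\theta_{\tau+1}-\theta_\tau\|$, and let $1\le\tau\le T$. Since
$\theta_{\tau+1}=g(\theta_\tau,\beta_\tau-\alpha H_\tau)$, assumption (A2) gives
\begin{align*}
\Lout(g(\theta_\tau,\beta_\tau))-\Lout(\theta_{\tau+1})
&=\int_0^\alpha H(\theta_\tau,\beta_\tau-sH_\tau)^\top H_\tau\,ds\\
&\ge\int_0^\alpha(1-L_1s)\|H_\tau\|^2\,ds=a\|H_\tau\|^2 .
\end{align*}
The loss $\Lout$ is $\sigma$-Lipschitz, the map $g$ is $(1+\mu L_2)$-Lipschitz in
$\theta$, and $\theta_\tau=g(\theta_{\tau-1},\beta_\tau)$. Hence
\[
a\|H_\tau\|^2
\le\sigma\big(\|g(\theta_\tau,\beta_\tau)-g(\theta_{\tau-1},\beta_\tau)\|+r_\tau\big)
\le\sigma\big((1+\mu L_2)\,r_{\tau-1}+r_\tau\big).
\]
Summing Theorem~\ref{thm:mono} gives $\sum_{\tau=0}^T r_\tau^2\le\Delta/b$. By the
Cauchy--Schwarz inequality, both $\sum_{\tau=1}^T r_{\tau-1}$ and
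$\sum_{\tau=1}^T r_\tau$ are at most $\sqrt{T\Delta/b}$. Summing the last display
over $\tau$ and dividing by $aT$ proves the claim.
\end{proof}

\end{document}
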